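# Learning Decision Trees over Linear and Quadratic Tests under Smoothed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees that test parities are known to be learnable in polynomial time from membership queries when the distribution is uniform or the depth is logarithmic. We show that trees of polynomial size and any depth are learnable in polynomial time under every *smoothed* distribution, that is, an arbitrary distribution followed by independent bit flips at a fixed rate $\rho>0$. The algorithm is deterministic and sees no examples. A single hypothesis serves all these distributions, and the exponent of the running time depends on $\rho$.

A randomized version covers every function whose ones and zeros are both unions of polynomially many affine subspaces. With the recent quadratic Goldreich–Levin algorithm as a black box, it also covers such unions and trees defined by quadratic polynomials over $\mathbb F_2$. If every set in the two unions is defined by $O(\log n)$ equations, the target is identified exactly. The main tool is a local correction procedure for inputs that have a certificate of small degree, whatever the degree of the function.

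**Keywords:** Computational Learning Theory, Membership Queries, Parity Decision Trees, Smoothed Analysis, Local Correction, Rational Functions.

## 1 Introduction

Ordinary decision trees are learnable from membership and equivalence queries. So is the larger class CDNF, which consists of the functions having both a short DNF and a short CNF [9]. Much less is known when a node may test a parity. Kushilevitz and Mansour [16] learn such trees under the uniform distribution, and identify them exactly when the depth is $O(\log n)$. Bergadano, Bshouty and Varricchio [7] use multiplicity automata to learn trees of depth $O(\log n)$ over any tests of constant AU-dimension; see also [6]. Jackson's algorithm [13] learns disjunctions of conjunctions of parities, again under the uniform distribution.

Neither method directly handles a deep tree under a distribution that is far from uniform. A single long path of parity tests can have exponential AU-dimension. A Fourier approximation gives no guarantee on a set of exponentially small measure, and most of the distribution may lie on such a set.

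In this paper we show that a constant amount of noise on the inputs is enough to overcome both difficulties. Let $0<\rho\le 1/2$. A distribution on $\mathbb F_2^n$ is **$\rho$-smoothed** if it is the law of $a+e$, where $a$ has an arbitrary distribution, $e$ is independent of $a$, and the bits of $e$ are independent and equal to $1$ with probability $\rho$. The label is the value of the target at $a+e$. For every fixed $\rho$ we prove the following.

- Parity decision trees of polynomial size and arbitrary depth are learnable under all $\rho$-smoothed distributions, in deterministic polynomial time, from membership queries alone.
- The same holds in randomized polynomial time for CDNF over parities, with no bound on the number of parities in a term.

We then turn to tests that are arbitrary quadratic polynomials over $\mathbb F_2$. Here one test can already have exponential AU-dimension and exponential Fourier $L_1$ norm. Using the quadratic Goldreich–Levin algorithm of Arunachalam, Dutt, Grewal and Gupte [4], we obtain

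- Decision trees and CDNF of polynomial size over quadratic tests are learnable under all $\rho$-smoothed distributions, in randomized polynomial time, from membership queries alone.

When the terms are short, no assumption on the distribution is needed.

- CDNF of polynomial size with $O(\log n)$ parities in each term are exactly learnable in randomized polynomial time from membership queries alone. Using [4], the same holds for quadratic tests.

Already for parities, the last class contains functions of exponential CNF size whose AU-dimension, in the given variable order, is $n^{\Omega(\log n)}$ over every field. To our knowledge none of the four statements was known.

We do not settle whether parity trees of arbitrary depth are learnable in polynomial time under completely arbitrary distributions. The exponent in our running time is $O(1/\rho)$ for parities and $O(1/\rho^3)$ for quadratic tests.

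Our method is to learn under the uniform distribution and then correct the hypothesis. Classical local correction [5, 2] recovers a polynomial of degree $k$ over $\mathbb F_2$ at any point, using $2^{O(k)}$ queries to an approximation. Our targets can have very large degree. We show that $2^{O(k)}$ queries still suffice at every point that has a *certificate* of degree $k$. We then show that, under a smoothed distribution, almost every input has a certificate of logarithmic degree.

Several ingredients come from earlier work. Solving for an unknown low-degree multiplier is the idea behind error-locating pairs [19, 20]. The uniform-distribution step is Jackson's argument [13], with the boosting method of Impagliazzo [12, 15]. The quadratic case uses the equivalence of slice rank and analytic rank [1, 17]. Its noise argument is close in spirit to the random restriction theorems of Briët and Castro-Silva [8]. Self-correction for functions of low sensitivity appears in [11]. Our model perturbs the inputs, in the manner of Spielman and Teng [21]. It differs from the model of [14], which perturbs the parameters of a product distribution.

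Section 2 defines certificates and gives the correction procedure. Section 3 contains the general learning theorem and the exact results. Section 4 treats trees of arbitrary depth.

## 2 Certificates and Local Correction

We identify a function $\mathbb F_2^n\to\mathbb F_2$ with its multilinear polynomial. Probabilities and expectations are uniform unless stated otherwise, and logarithms are to base 2.

A **$d$-term of width $w$** is the set of common zeros of $w$ polynomials of degree at most $d$. Thus a nonempty 1-term is an affine subspace. Let $f:\mathbb F_2^n\to\{0,1\}$.

- A **$d$-DNF of size $s$** for $f$ writes $f^{-1}(1)$ as a union of $s$ $d$-terms.
- A **$d$-CDNF of size $s$** for $f$ writes both $f^{-1}(1)$ and $f^{-1}(0)$ as unions of $d$-terms, using $s$ terms in total. Its width is the largest width of a term.

The terms may overlap. A decision tree with $s$ leaves, whose nodes test polynomials of degree at most $d$, gives a $d$-CDNF of size at most $s$. The width is at most the depth. Our algorithms receive upper bounds on the relevant parameters.

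A **certificate** for $f$ at $x$ is a polynomial $g$ such that
$$g(x)=1,\qquad\text{and}\qquad g(y)=1\ \Longrightarrow\ f(y)=f(x)\quad\text{for all }y.$$
We write $\mathrm{Cert}_k(f)$ for the set of points that have a certificate of degree at most $k$.

**Lemma 1.**

1. *If $f$ is constant on a $d$-term $Z$ of width $w$, then $Z\subseteq \mathrm{Cert}_{dw}(f)$.*
2. *Let $P$ and $Q$ be polynomials of degree at most $k$ over any field $\mathcal K$ of characteristic 2, where $Q$ has no zero in $\mathbb F_2^n$. If the boolean function $f$ equals $P/Q$, then $\mathrm{Cert}_k(f)=\mathbb F_2^n$.*

**Proof.** For (1), if $Z$ is defined by $q_1,\dots,q_w$, take $g=\prod_j(1+q_j)$.

For (2), fix $x$. Put $R=P$ if $f(x)=1$, and $R=Q-P$ otherwise. Then $R(x)\neq0$, and $R(y)=0$ whenever $f(y)\ne f(x)$. Choose an $\mathbb F_2$-linear map $\lambda:\mathcal K\to\mathbb F_2$ with $\lambda(R(x))=1$. Applying $\lambda$ to the coefficients of $R$ gives a polynomial $g$ of degree at most $k$ with $g(y)=\lambda(R(y))$ on $\mathbb F_2^n$. This is a certificate at $x$. □

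The correction procedure does not find a certificate. It only determines which of the two values could have one.

Fix $k$ and put $m=2k+1$. Consider a table $t:\mathbb F_2^m\setminus\{0\}\to\{0,1\}$. Call $b\in\{0,1\}$ **admissible** for $t$ if there is a polynomial $g$ on $\mathbb F_2^m$, of degree at most $k$, such that
$$g(0)=1,\qquad g(z)=0\quad\text{for every }z\ne0\text{ with }t(z)\ne b.$$
These conditions are linear in the coefficients of $g$. Gaussian elimination therefore decides admissibility in time $2^{O(k)}$.

**Lemma 2.** *At most one value is admissible for $t$.*

**Proof.** Suppose that $g_0$ and $g_1$ witness the admissibility of $0$ and $1$. Both equal $1$ at the origin, and at every other point at least one of them vanishes. So $g_0g_1$ is the function $\prod_{j=1}^m(1+z_j)$, which has degree $2k+1$. But a product of two functions of degree at most $k$ has degree at most $2k$. □

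Let $h:\mathbb F_2^n\to\{0,1\}$, and let $Y$ be an $n\times m$ matrix over $\mathbb F_2$. Define $h_Y(x)$ to be $1$ if the value $1$ is admissible for the table $z\mapsto h(x+Yz)$, and $0$ otherwise.

**Lemma 3.** *Let $x\in\mathrm{Cert}_k(f)$. If $h(x+Yz)=f(x+Yz)$ for all $z\neq0$, then $h_Y(x)=f(x)$.*

**Proof.** Let $g$ be a certificate at $x$ of degree at most $k$. The polynomial $z\mapsto g(x+Yz)$ has degree at most $k$ and equals $1$ at the origin. It vanishes wherever the table differs from $f(x)$. So $f(x)$ is admissible, and by Lemma 2 the other value is not. □

**Lemma 4.** *Suppose that $\Pr[h\ne f]\le 2^{-2k-3}$. Let $Y_1,\dots,Y_N$ be independent uniform matrices, where $N\ge 8(n+\ln(1/\delta))$ is odd. With probability at least $1-\delta$, the majority of $h_{Y_1},\dots,h_{Y_N}$ equals $f$ at every point of $\mathrm{Cert}_k(f)$.*

**Proof.** Fix $x\in\mathrm{Cert}_k(f)$. For each $z\neq0$, the point $x+Yz$ is uniform when $Y$ is uniform. So the assumption of Lemma 3 fails with probability at most $2^{2k+1}\cdot2^{-2k-3}=1/4$. By Hoeffding's inequality, the majority is wrong at $x$ with probability at most $e^{-N/8}\le\delta2^{-n}$. Take a union bound over $x$. □

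The tolerated error is optimal up to a constant factor. Let $U=\{x_1=\dots=x_k=0\}$ and $U'=\{x_{k+1}=\dots=x_{2k}=0\}$. The indicators of $U$ and of $U\setminus U'$ differ on a fraction $2^{-2k}$ of the inputs. They take opposite values at the origin, and each has a certificate of degree $k$ there.

## 3 Results

We use the following theorem as a black box. The case $d=1$ is due to Goldreich and Levin [10]. The case $d=2$ is the polynomial-time quadratic Goldreich–Levin algorithm of the preprint [4]. None of our results for parities depends on that case.

**Theorem 1** [10, 4]. *Let $d\in\{1,2\}$. There are an integer $c\geq 1$ and a randomized algorithm with the following property. The algorithm receives $\theta,\delta\in(0,1/2]$ and an oracle for $G:\mathbb F_2^n\to\{\pm1\}$, and runs in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$. If $\mathbb E[G(-1)^q]\ge\theta$ for some $q$ of degree at most $d$, then with probability at least $1-\delta$ it returns $q'$ of degree at most $d$ with $\mathbb E[G(-1)^{q'}]\ge\theta^c$.*

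Jackson's method turns Theorem 1 into a learner for the uniform distribution. We give the details because we need both values of $d$. Write $F=2f-1$.

**Claim 1.** *Let $f$ have a $d$-DNF of size at most $s$, and let $w:\mathbb F_2^n\to[0,1]$. Then some $q$ of degree at most $d$ satisfies*
$$\mathbb E[wF(-1)^q]\ge\frac{\mathbb E[w]}{2s+1}.$$

**Proof.** Let the terms be $Z_1,\dots,Z_s$, adding empty terms if necessary, and put $\Phi=2\sum_i\mathbf 1_{Z_i}-1$. Then $F\Phi\ge1$ everywhere, so $\mathbb E[wF\Phi]\ge\mathbb E[w]$.

Each $\mathbf 1_{Z_i}$ is the average of $(-1)^q$ over the linear span of the polynomials defining $Z_i$. The constant $-1$ is $(-1)^q$ for $q=1$. Hence $\Phi/(2s+1)$ is a convex combination of functions $(-1)^q$ with $\deg q\le d$, and one of them satisfies the inequality. □

**Lemma 5.** *Let $d\in\{1,2\}$, and let $f$ have a $d$-DNF of size at most $s$. Using membership queries and time $\mathrm{poly}(n,s,1/\eta,\log(1/\delta))$, one can find, with probability at least $1-\delta$, a circuit $h$ with $\Pr[h\ne f]\le\eta$.*

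**Proof.** Put $\theta=\eta/(8s+4)$ and $\gamma=\theta^c/2$. Define
$$\psi(t)=\min\{1,\max\{0,1-t\}\},\qquad \varphi(t)=\int_t^\infty\psi(u)\,du .$$
Then $\varphi\geq0$ and $\varphi(0)=1/2$. Since $\psi$ is 1-Lipschitz,
$$\varphi(t+u)\le\varphi(t)-u\psi(t)+u^2/2. \tag{1}$$

The algorithm maintains a real function $H$, initially zero, and the weights $w=\psi(FH)$. Evaluating $w$ takes one membership query. In each round it estimates $\mathbb E[w]$ to within $\eta/4$ by sampling.

If the estimate is at most $3\eta/4$, the algorithm outputs the indicator $h$ of $\{H>0\}$. At a point where $h\neq f$ we have $FH\le0$, and hence $w=1$. So the error is at most $\mathbb E[w]\le\eta$.

Otherwise $\mathbb E[w]\ge\eta/2$. By Claim 1, $wF$ then has correlation at least $2\theta$ with some $(-1)^q$, where $\deg q\le d$. Define a random function $G$ whose values are independent signs, with $\mathbb E\,G(x)=w(x)F(x)$. Each value is drawn when it is first needed and is then stored.

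There are at most $2^{(n+1)^2}$ polynomials of degree at most $d$. By Hoeffding's inequality, $|\mathbb E_x[(G-wF)(-1)^q]|\le\gamma$ holds for all of them, except with probability
$$2^{(n+1)^2+1}\exp(-2^n\gamma^2/2). \tag{2}$$
In that event $G$ satisfies the assumption of Theorem 1. We obtain $\chi=(-1)^{q'}$ with $\mathbb E[wF\chi]\ge\theta^c-\gamma=\gamma$, and we replace $H$ by $H+\gamma\chi$. By (1), this decreases $\mathbb E[\varphi(FH)]$ by at least $\gamma^2/2$. So there are at most $\gamma^{-2}$ updates if no randomized step fails. We abort if this number is exceeded.

Allow each randomized step a failure probability of $\delta'=\delta\gamma^2/6$. If (2) is larger than $\delta'$, then $2^n=O(\gamma^{-2}(n^2+\log(1/\delta')))$. In this case we instead query the entire truth table, which is within the time bound. □

We can now state the general theorem. Its guarantee is pointwise and involves no distribution.

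**Theorem 2.** *Let $d\in\{1,2\}$, let $f$ have a $d$-DNF of size at most $s$, and let $k\ge1$. A randomized algorithm, using only membership queries and time $\mathrm{poly}(n,s,2^k,\log(1/\delta))$, outputs a circuit that with probability at least $1-\delta$ equals $f$ at every point of $\mathrm{Cert}_k(f)$.*

**Proof.** Apply Lemma 5 with $\eta=2^{-2k-3}$ and then Lemma 4, each with failure probability $\delta/2$. The output circuit contains $h$ and the matrices $Y_i$. On each input it evaluates $h$ at fewer than $N2^{2k+1}$ points and solves $N$ linear systems of size $2^{O(k)}$. It makes no queries to $f$. □

**Result 1.** *For $d\in\{1,2\}$, the functions with a $d$-CDNF of size $s$ and width $w$ are exactly learnable from membership queries alone, in randomized time $\mathrm{poly}(n,s,2^w,\log(1/\delta))$.*

**Proof.** By Lemma 1(1), every input lies in $\mathrm{Cert}_{dw}(f)$. Apply Theorem 2. □

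The proof does not use any bound on the number of terms that cover $f^{-1}(0)$. Lemma 1(2) gives a version for rational functions in the same way.

**Result 1.1.** *Let $d\in\{1,2\}$. Suppose that $f$ has a $d$-DNF of size $s$, and that $f=P/Q$ as in Lemma 1(2), with degrees at most $k$. Then $f$ is exactly learnable from membership queries alone in randomized time $\mathrm{poly}(n,s,2^k,\log(1/\delta))$. The field $\mathcal K$ need not be known.*

Result 1 includes trees of depth $O(\log n)$ over quadratic tests. Such trees have logarithmic degree, so for them classical local correction could replace Lemma 4. The next example shows that the full class is different, already for $d=1$.

**Claim 2.** *For all large $n$, some function $f$ on $\mathbb F_2^n$ has a 1-CDNF of size $O(n\log^2n)$ and width at most $\log n$, and also has the following properties.*

1. *Its degree over $\mathbb F_2$, and hence its parity tree depth, is $\Omega(\log^2n)$.*
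2. *Its AU-dimension in the order $x_1,\dots,x_n$ is $n^{\Omega(\log n)}$ over every field.*
3. *Its ordinary CNF size is $2^{\Omega(n/\log n)}$.*

**Proof.** Let $k=\lfloor\log n\rfloor$ and $b=\lfloor n/(2k^2)\rfloor$. Take parities $\ell_{ij}$, for $1\le i,j\le k$, on disjoint sets of variables. Each uses $b$ variables from the first half of the input and $b$ from the second half. Put
$$f=\bigvee_{i=1}^k\ \bigwedge_{j=1}^k[\ell_{ij}=0].$$

The ones of $f$ are covered by $k$ terms of width $k$. To cover the zeros, choose for each $i$ a uniformly random linear combination of $\ell_{i1},\dots,\ell_{ik}$, and require all $k$ combinations to equal $1$. This term lies in $f^{-1}(0)$, and it contains any given zero with probability $2^{-k}$. There are $2^{k^2}$ patterns of values of the $\ell_{ij}$. By a union bound, some collection of $k^22^k$ such terms covers all the zeros.

For (1), note that $1+f=\prod_i\bigl(1+\prod_j(1+\ell_{ij})\bigr)$. This has degree $k^2$, because the $\ell_{ij}$ are linearly independent. A parity tree computes a polynomial of degree at most its depth.

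For (2), index the rows of a matrix by the first half of the input and the columns by the second half. The rank of the matrix of values of $f$ is a lower bound on the AU-dimension. The matrix of $1-f$ contains the $k$-th Kronecker power of $J-I$, where $J$ is the all-ones matrix of order $2^k$. So the matrix of $f$ has rank at least $(2^k-1)^k-1$.

For (3), a subcube contained in $f^{-1}(0)$ must, for each $i$, fix all the variables of some $\ell_{ij}$. It therefore has measure at most $2^{-2bk}$. The zeros have measure $(1-2^{-k})^k\ge1/2$, so at least $2^{2bk-1}$ clauses are needed. □

## 4 Learning Decision Trees

We now drop the bounds on depth and width. Write $\mu_\rho$ for the law of the noise vector $e$. Say that $h$ is **$(\rho,\varepsilon)$-accurate** for $f$ if
$$\Pr_{e\sim\mu_\rho}\,[h(a+e)\ne f(a+e)]\le\varepsilon\qquad\text{for every }a\in\mathbb F_2^n .$$
Averaging over $a$ shows that such an $h$ has error at most $\varepsilon$ under all $\rho$-smoothed distributions at once. Throughout this section, $0<\varepsilon\le1/2$.

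**Lemma 6.** *If $V$ is an affine subspace of codimension $r$, then $\Pr_{e\sim\mu_\rho}[a+e\in V]\le2^{-\rho r}$ for every $a$.*

**Proof.** Some $r$ coordinates of a point of $V$ are determined by the remaining ones. Condition on the noise in the remaining coordinates. Each of the $r$ determined bits then takes its required value independently, with probability at most $1-\rho\le2^{-\rho}$. □

**Result 2.** *Let $f$ have a 1-CDNF of size $s$ and any width. With probability at least $1-\delta$, a $(\rho,\varepsilon)$-accurate circuit for $f$ can be found from membership queries alone, in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(s/\varepsilon)^{O(1/\rho)}.$$

**Proof.** Put $k=\lceil\rho^{-1}\log(s/\varepsilon)\rceil$. By Lemma 1, a term of codimension at most $k$ lies in $\mathrm{Cert}_k(f)$. The terms cover the whole space, so every point outside $\mathrm{Cert}_k(f)$ lies in a term of codimension greater than $k$. By Lemma 6, $a+e$ falls in such a term with probability at most $s2^{-\rho k}\le\varepsilon$. Apply Theorem 2. □

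For trees, the randomness can be removed.

**Result 2.1.** *Let $f$ be computed by a parity decision tree with $s$ leaves, and let $k\geq1$. A deterministic algorithm, using membership queries and time $\mathrm{poly}(n,s,2^k)$, outputs a circuit that equals $f$ on all of $\mathrm{Cert}_k(f)$. Consequently:*

1. *Under any distribution, the error is at most the probability of reaching a leaf of depth greater than $k$.*
2. *A $(\rho,\varepsilon)$-accurate circuit can be found deterministically in time $\mathrm{poly}(n)\cdot(s/\varepsilon)^{O(1/\rho)}$.*

**Proof.** Write $L_1(g)$ for the sum of the absolute values of the Fourier coefficients of $g$. The indicator of an affine subspace has $L_1$ norm $1$, so $L_1(F)\le s$.

Put $\eta=2^{-2k-4}$. For a function with $L_1(F)\le s$, the deterministic algorithm of Kushilevitz and Mansour [16] runs in time $\mathrm{poly}(n,s,1/\eta)$. It returns a real linear combination $g$ of $M=\mathrm{poly}(n,s,1/\eta)$ characters with $\mathbb E[(F-g)^2]\le\eta$.

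Since $\mathbb E[g^2]\le4$, we have $L_1(g)\le2\sqrt M$. The $L_1$ norm is submultiplicative, so $R=(F-g)^2$ satisfies $L_1(R)\le A$, where $A=(s+2M)^2$. Let $h$ be the indicator of $\{g>0\}$. Then $R\ge1$ wherever $h\ne f$.

Let $\mathcal Y$ be an $(\eta/A)$-biased multiset of $n\times m$ matrices, where $m=2k+1$. This means that every nontrivial character of $\mathbb F_2^{n\times m}$ has average at most $\eta/A$ in absolute value on $\mathcal Y$. Such a multiset can be constructed deterministically in time $\mathrm{poly}(nm,A/\eta)$ [18].

For nonzero $\alpha\in\mathbb F_2^n$ and nonzero $z\in\mathbb F_2^m$, the character $Y\mapsto(-1)^{\alpha\cdot Yz}$ is nontrivial. Expanding $R$ in characters gives, for every $x$ and every $z\ne0$,
$$\Pr_{Y\in\mathcal Y}[h(x+Yz)\ne f(x+Yz)]\ \le\ \mathbb E_{Y\in\mathcal Y}\,R(x+Yz)\ \le\ \mathbb E[R]+\frac{\eta}{A}L_1(R)\ \le\ 2^{-2k-3}.$$
By a union bound over $z$ and Lemma 3, each $x\in\mathrm{Cert}_k(f)$ has $h_Y(x)=f(x)$ for at least three quarters of the $Y\in\mathcal Y$. The algorithm outputs the majority of the $h_Y$ over all of $\mathcal Y$.

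Statement (1) follows from Lemma 1. Statement (2) follows with the choice of $k$ made in Result 2. □

The factor $1/\rho$ in the exponent is necessary for a learner that sees no examples. Suppose that $r\le n$ and $(1-\rho)^r>2\varepsilon$. Consider the $2^r$ conjunctions that fix the first $r$ variables. No hypothesis is $(\rho,\varepsilon)$-accurate both for one of these and for the zero function. Distinguishing a random one of them from the zero function takes $\Omega(2^r)$ membership queries. For small $\varepsilon$ and large enough $n$, one can take $r=\Omega(\rho^{-1}\log(1/\varepsilon))$.

Quadratic tests need a further argument, because a long path may be taken with large probability. For example, the equations $x_1x_2=\dots=x_1x_n=0$ are linearly independent and hold on more than half of the space. We show that a 2-term that is likely under the noise consists mostly of pieces of small degree. The argument uses the following theorem of Adiprasito, Kazhdan and Ziegler. Lampert gives an elementary proof.

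**Theorem 3** [1, 17]. *There is an absolute constant $C$ with the following property. Let $B:U\times V\times W\to\mathbb F_2$ be a trilinear form on finite-dimensional spaces over $\mathbb F_2$. Suppose that $\Pr_{v,w}[B(\cdot,v,w)\equiv0]\ge2^{-\beta}$, where $\beta\ge1$. Then $B$ is a sum of at most $C\beta$ forms, each of which is a linear form in one argument times a bilinear form in the other two.*

**Lemma 7.** *Let $Z$ be a 2-term of any width, and let $0<\tau\le1/2$. There is a set $Z'\subseteq Z$ such that*

1. *$Z'$ is a union of sets whose indicators have degree $O(\rho^{-3}\log(1/\tau))$, and*
2. *$\Pr_{e\sim\mu_\rho}[a+e\in Z\setminus Z']\le\tau$ for every $a$.*

**Proof.** If $\Pr[a+e\in Z]\le\tau$ for every $a$, take $Z'=\emptyset$. Otherwise fix $a_0$ with $\Pr[a_0+e\in Z]>\tau$.

Let $\mathcal Q$ be the linear span of the polynomials defining $Z$. For $q\in\mathcal Q$, the expression
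$$B(q,y,z)=q(p)+q(p+y)+q(p+z)+q(p+y+z) \tag{3}$$
does not depend on $p$, and it is trilinear in $(q,y,z)$. Let $E$ be the set of pairs $(y,z)$ with $B(\cdot,y,z)\equiv0$.

We first show that $E$ is likely under the noise. Choose $\sigma\le 1/2$ with $2\sigma(1-\sigma)=\rho$. The sum of two independent samples from $\mu_\sigma$ then has law $\mu_\rho$. Let $u,u',v,v'$ be independent samples from $\mu_\sigma$. By two applications of the Cauchy–Schwarz inequality, the four points
$$a_0+u+v,\qquad a_0+u'+v,\qquad a_0+u+v',\qquad a_0+u'+v'$$
all lie in $Z$ with probability at least $\tau^4$. When they do, (3) gives $(u+u',v+v')\in E$. Hence
$$\Pr_{y,z\sim\mu_\rho}[(y,z)\in E]\ge\tau^4,$$
where $y$ and $z$ are independent.

Next we pass to the uniform distribution. By Lemma 6, every linear subspace $S$ has uniform measure at least $\mu_\rho(S)^{1/\rho}$. For fixed $y$, the set $S_y=\{z:(y,z)\in E\}$ is a linear subspace. Jensen's inequality gives
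$$\Pr_{y\sim\mu_\rho,\ z\text{ uniform}}[(y,z)\in E]\ \ge\ \mathbb E_{y\sim\mu_\rho}\bigl[\mu_\rho(S_y)^{1/\rho}\bigr]\ \ge\ \tau^{4/\rho}.$$
The same argument with $z$ fixed shows that $E$ has uniform measure at least $\tau^{4/\rho^2}$.

By Theorem 3, $B$ is a sum of $r\le4C\rho^{-2}\log(1/\tau)$ products. Let $\mathcal Q'\subseteq\mathcal Q$ be the common kernel of the linear factors that act on the first argument. Let $L\subseteq\mathbb F_2^n$ be the common kernel of those that act on the second or third argument. Both have codimension at most $r$, and $B$ vanishes on $\mathcal Q'\times L\times L$. By (3), every $q\in\mathcal Q'$ is an affine function on every coset of $L$.

Choose $q_1,\dots,q_t$, with $t\le r$, that span $\mathcal Q$ modulo $\mathcal Q'$. For a coset $K$ of $L$, let $V_K$ be the set of common zeros of $\mathcal Q'$ in $K$. This set is empty or an affine subspace, and
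$$Z\cap K=V_K\cap\{q_1=\dots=q_t=0\}.$$
Put $r'=\lceil\rho^{-1}(r+\log(1/\tau))\rceil$. Let $Z'$ be the union of the sets $Z\cap K$ for which $V_K$ is nonempty and has codimension at most $r'$ in $\mathbb F_2^n$. The indicator of each such set has degree at most $r'+2r$, which proves (1).

The remainder $Z\setminus Z'$ lies in at most $2^r$ affine subspaces of codimension greater than $r'$. By Lemma 6, for every $a$ it has probability at most $2^r2^{-\rho r'}\le\tau$. This proves (2). □

**Result 3.** *Let $f$ have a 2-CDNF of size $s$ and any width. In particular, $f$ may be any decision tree with $s$ leaves over quadratic tests. With probability at least $1-\delta$, a $(\rho,\varepsilon)$-accurate circuit for $f$ can be found from membership queries alone, in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(s/\varepsilon)^{O(1/\rho^3)}.$$

**Proof.** Apply Lemma 7, with $\tau=\varepsilon/s$, to each term $Z$ of the CDNF. Since $f$ is constant on $Z$, the indicators in part (1) of the lemma are certificates. So every $Z'$ lies in $\mathrm{Cert}_k(f)$, for a value $k=O(\rho^{-3}\log(s/\varepsilon))$ that depends only on $\rho$, $s$ and $\varepsilon$.

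The terms cover the whole space. Hence, for every $a$,
$$\Pr_{e\sim\mu_\rho}[a+e\notin\mathrm{Cert}_k(f)]\le s\tau=\varepsilon.$$
Apply Theorem 2 with $d=2$, which uses the quadratic case of Theorem 1. The decomposition in Lemma 7 serves only the analysis, and the algorithm never computes it. □
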